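\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}{Question}

\newcommand{\HS}{\ensuremath{\mathcal{HS}}}
\newcommand{\HSb}{\ensuremath{\mathcal{HS}^\Box_{\mathit{horn}}}}
\newcommand{\CC}{\mathcal C}
\newcommand{\KK}{\mathcal K}
\newcommand{\RR}{\mathcal R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathsf R}
\newcommand{\B}{\mathsf B}
\newcommand{\E}{\mathsf E}
\newcommand{\Bb}{\bar{\mathsf B}}
\newcommand{\Eb}{\bar{\mathsf E}}
\newcommand{\iv}[1]{\langle #1\rangle}
\newcommand{\pt}{\mathsf{pt}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\same}{\mathsf{same}}
\newcommand{\Sub}{\mathop{\mathsf{Sub}}\nolimits}
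\newcommand{\Sup}{\mathop{\mathsf{Sup}}\nolimits}
\newcommand{\Up}{\mathop{\mathsf{Up}}\nolimits}
\newcommand{\Rt}{\mathop{\mathsf{Right}}\nolimits}
\newcommand{\inn}{\mathit{in}}
\newcommand{\out}{\mathit{out}}

\title{A Dichotomy for Horn Halpern--Shoham Logic with Boxes\\ over Definable Classes of Linear Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the irreflexive semantics, the Horn fragment of Halpern--Shoham logic with box operators is known to be tractable over dense linear orders and undecidable over discrete ones. We classify its satisfiability problem, with punctual intervals allowed, over every non-empty class of linear orders defined by a monadic second-order sentence. The problem is P-complete if, up to elementary equivalence, the class consists of finitely many finite or $\aleph_0$-categorical orders. In all other cases it is undecidable. For a class defined by a first-order sentence, one can decide which case holds, and the undecidable case is $\Pi^0_1$-complete. The tractability result needs no definability assumption. The dichotomy does: over arbitrary classes of orders, every Turing degree occurs.
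\end{abstract}

\section{Introduction}

This paper asks which flows of time admit efficient Horn reasoning in the interval temporal logic \HS{} of \citet{HS91}. Formulas of \HS{} are evaluated at intervals of a linear order, and there is a modal operator for each of the twelve interval relations of \citet{Allen83}. Since the full logic is undecidable, its syntax has been restricted in many ways. The following work on Horn clauses is closest to ours.
\begin{itemize}
\item \emph{Horn clauses with diamonds.} \citet{BMS14} proved that the Horn restriction alone does not give decidability.

\item \emph{Horn clauses with boxes only.} This fragment, \HSb, was shown to be tractable over $\mathbb Z$ under the reflexive semantics by \citet{AKRZ15}, and applied to temporal data access by \citet{KPPRZ16}. \citet{BKMRSZ17} extended the reflexive result to all linear orders. Under the standard irreflexive semantics, they proved that \HSb{} is P-complete over dense orders, but undecidable over the class of finite orders and over any class of discrete orders with an infinite member.

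\item \emph{Variations of the language.} \citet{BMS17} restricted the available interval relations. \citet{Wal17,Wal18} added hybrid operators and proved P-completeness of the core fragment with boxes over dense orders.
\end{itemize}

We keep the language \HSb{} and the irreflexive semantics fixed, and vary the flow of time. Many natural flows are neither dense nor discrete. For example, one may split each instant into a moment before and a moment after an instantaneous change, or use a closed subset of the reals such as the Cantor set or
\[
H=[0,1]\cup[2,3]\cup[4,5]\cup\cdots .
\]
Neither of these two sets has three successive points. Nevertheless, we shall see that \HSb{} is tractable over the Cantor set and undecidable over $H$.

\paragraph{Our contribution.}
Call a linear order \emph{categorical} if it is finite or its first-order theory is $\aleph_0$-categorical. Call a class of orders \emph{finitary} if its members are categorical and have only finitely many first-order theories. Our main result is the following.

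\begin{theorem}\label{t:main}
Let $\CC$ be a non-empty class that consists of all linear orders, or of all countable linear orders, satisfying a given monadic second-order \textup(MSO\textup) sentence. Under the irreflexive semantics, $\CC$-satisfiability of \HSb-formulas is P-complete if $\CC$ is finitary, and undecidable otherwise.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Non-empty class of orders & Satisfiability & Reference\\
\hline\hline
dense orders & P-complete & \citet{BKMRSZ17}\\
discrete orders, one of them infinite & undecidable & \citet{BKMRSZ17}\\
\hline
finitary & P-complete & Thm.~\ref{t:p}\\
with long runs (Section~\ref{s:runs}) & undecidable & Thm.~\ref{t:runs}\\
MSO-definable, not finitary & undecidable & Thm.~\ref{t:main}\\
first-order definable, not finitary & $\Pi^0_1$-complete & Thm.~\ref{t:fo}\\
arbitrary & every Turing degree occurs & Thm.~\ref{t:limits}\\
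\hline
\end{tabular}
\caption{\HSb{} under the irreflexive semantics. Definability is by one sentence.}\label{tab}
\end{table}

Table~\ref{tab} lists the results. Theorems~\ref{t:p} and~\ref{t:runs} apply to arbitrary classes and contain the dense and discrete cases above. The main work is to prove that, for MSO-definable classes, one of these two theorems always applies. For first-order sentences we can also decide which one. Finally, Section~\ref{s:limits} shows that the definability assumption cannot be dropped, even for a class consisting of a single order.

\section{Semantics and notation}

All linear orders and convex subsets are non-empty unless stated otherwise, and `countable' includes `finite'. We write $\cong$ for isomorphism and $\equiv$ for elementary equivalence. An \emph{interval} of an order $T$ is a pair $\iv{x,y}$ with $x\le y$, so \emph{punctual} intervals $\iv{x,x}$ are allowed. The suborder $\{z\mid x\le z\le y\}$ is denoted by $[x,y]$. The relation $\iv{x,y}\R\iv{x',y'}$ is defined as follows:
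\[
\begin{array}{lll}
\mathsf A:\ y=x'<y', & \B:\ x=x',\ y'<y, & \E:\ x<x',\ y=y',\\
\bar{\mathsf A}:\ x'<y'=x, & \mathsf D:\ x<x',\ y'<y, & \mathsf L:\ y<x',\qquad \mathsf O:\ x<x'<y<y'.
\end{array}
\]
The relations $\Bb,\Eb,\bar{\mathsf D},\bar{\mathsf L},\bar{\mathsf O}$ are the respective converses. Following \citet{BKMRSZ17}, we define \emph{literals} and \HSb-\emph{formulas} by
\[
\lambda::=\top\mid\bot\mid p\mid[\R]\lambda,\qquad
\varphi::=\lambda\mid[\mathsf U](\lambda_1\land\dots\land\lambda_k\to\lambda)\mid\varphi\land\varphi .
\]
A \emph{valuation} assigns a set of intervals to each variable. The operators $[\R]$ and $\iv\R$ have their Kripke semantics, and $[\mathsf U]$ ranges over all intervals. A formula is \emph{$\CC$-satisfiable} if it holds at some interval of some $T\in\CC$ under some valuation.

It is convenient to work with a different syntax. Call $\B,\Bb,\E,\Eb$ the \emph{basic} relations. The \emph{frame} of $T$ is its set of intervals with these four relations. \emph{Positive formulas} are built from variables, $\top$ and $\bot$ by $\land$, $\lor$, and boxes and diamonds for the basic relations. A \emph{rule} has the form $\alpha\to h$, where $\alpha$ is positive and $h$ is a variable or $\bot$. A \emph{program} is a finite set of rules. A \emph{solution} at $\iv{a,b}$ is a valuation that makes all rules true everywhere and a distinguished variable $\init$ true at $\iv{a,b}$. A program is \emph{satisfiable} at $\iv{a,b}$ if it has a solution there.

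We write $\iv\R^=\alpha$ for $\alpha\lor\iv\R\alpha$, and $[\R]^=\alpha$ for $\alpha\land[\R]\alpha$. The formula $\pt=[\B]\bot$ defines the punctual intervals.

\begin{lemma}\label{l:prog}
There are polynomial translations in both directions between programs and \HSb-formulas that preserve satisfiability at each interval of each order.
\end{lemma}

\begin{proof}
Given a program, take a fresh variable $p_\alpha$ for each subformula $\alpha$ of a rule body. Use the initial condition $\init$, the clause $p_\alpha\to h$ for each rule $\alpha\to h$, and the applicable clauses among
\begin{gather*}
\top\to p_\top,\quad q\to p_q,\quad p_\alpha\land p_\beta\to p_{\alpha\land\beta},\quad
p_\alpha\to p_{\alpha\lor\beta},\quad p_\beta\to p_{\alpha\lor\beta},\\
[\R]p_\alpha\to p_{[\R]\alpha},\qquad p_\alpha\to[\bar\R]p_{\iv\R\alpha}.
\end{gather*}
These force $p_\alpha$ wherever $\alpha$ holds, and they are true if each $p_\alpha$ is interpreted as $\alpha$.

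Conversely, replace each initial literal $\lambda$ by $\init\to\lambda$, with $\init$ fresh. As a global condition, $\alpha\to[\R]\lambda$ is equivalent to $\iv{\R^{-1}}\alpha\to\lambda$, which removes boxes from heads. Let $\Delta$ and $N$ be the identity relations on punctual and on non-punctual intervals, and let $\R^=$ be the reflexive closure of $\R$. Composing from left to right, we have
\[
\mathsf A=\E^=\Delta\Bb,\quad \bar{\mathsf A}=\B^=\Delta\Eb,\quad
\mathsf D=\B\E,\quad \mathsf L=\mathsf A\E,\quad \mathsf O=\E N\Bb .
\]
Both $\pt$ and its negation $\iv\B\top$ are positive. So boxes and diamonds for all twelve relations and their converses are expressible by positive formulas. Naming subformulas by fresh variables keeps the translation polynomial.
\end{proof}

Recall that a map $f$ between frames is a \emph{p-morphism} if, for each relation $\R$, it maps the $\R$-successors of each $u$ onto the $\R$-successors of $f(u)$. Truth of modal formulas is preserved when a valuation is pulled back along $f$.

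\begin{lemma}\label{l:quot}
Let $f\colon F\to G$ be a surjective p-morphism. If a valuation $\mu$ on $G$ satisfies a set of rules, then so does its pullback to $F$. If a valuation $\nu$ on $F$ satisfies the rules, then so does the valuation $\mu(p)=\{w\mid f^{-1}(w)\subseteq\nu(p)\}$ on $G$.
\end{lemma}

\begin{proof}
The first statement is immediate. In the second, the pullback of $\mu$ is contained in $\nu$. So a rule body true at $w$ under $\mu$ is true throughout $f^{-1}(w)\ne\emptyset$ under $\nu$, and hence so is the head.
\end{proof}

A \emph{constant formula} is a variable-free formula over the basic relations. We allow negation in constant formulas, as it can be eliminated by duality. A constant formula $P$ also defines a set of points, namely the $x$ such that $P$ holds at $\iv{x,x}$. Put
\[
\Sub\alpha=\iv\B^=\iv\E^=\alpha,\qquad \Sup\alpha=\iv\Bb^=\iv\Eb^=\alpha .
\]
These say that $\alpha$ holds at some subinterval or superinterval, not necessarily proper. The formulas $\iv\B^=(\pt\land P)$, $\iv\E^=(\pt\land P)$ and $\Sub(\pt\land P)$ say that the left endpoint, the right endpoint, or some point of the interval is in $P$. At a point $x$, the formulas $\iv\Bb^=\alpha$, $\iv\Eb^=\alpha$ and $\Sup\alpha$ say that $x$ begins, ends, or belongs to an $\alpha$-interval. We use these constructions without further comment.

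\section{Tractability over finitary classes}

\citet{BKMRSZ17} divide the intervals of a dense order into finitely many zones. We do the same with first-order types as zones. We need the Engeler--Ryll-Nardzewski--Svenonius theorem \citep[see][]{Hodges93}: the theory of a categorical order has finitely many complete $n$-types for each $n$, each isolated by a formula. In its countable model, these types are the orbits of the automorphism group, so every automorphism-invariant relation is first-order definable.

\begin{theorem}\label{t:p}
For every non-empty finitary class $\CC$, the $\CC$-satisfiability problem for \HSb{} is P-complete.
\end{theorem}

\begin{proof}
Fix $T\in\CC$ and an interval $\iv{a,b}$. Let the \emph{zone} $f(\iv{x,y})$ be the complete type of $(a,b,x,y)$. Two zones are $\R$-related if some intervals in them are. This defines a finite frame $Z$.

For a zone $\zeta$, the statement `$\iv{x,y}$ has an $\R$-successor in $\zeta$' is a first-order property of $(a,b,x,y)$. So its truth depends only on the zone of $\iv{x,y}$, and $f$ is a surjective p-morphism. The zone of $\iv{a,b}$ contains no other interval. By Lemma~\ref{l:quot}, a program has a solution at $\iv{a,b}$ iff its rules can be satisfied in $Z$ with $\init$ true at $f(\iv{a,b})$. With one atom for each zone and subformula, this is a propositional Horn problem of linear size.

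The pointed frame $Z$ depends only on the theory of $(T,a,b)$. As $\CC$ is finitary, a fixed finite list of frames has to be tested. Hardness is inherited from propositional Horn logic.
\end{proof}

Every class of dense orders is finitary. So are the classes consisting of the Cantor set alone, or of the reals with every point replaced by a chain of a fixed finite length; see Section~\ref{s:shuffles}.

\section{Lower bounds}

\subsection{Methodology}

The undecidability proof has three steps.
\begin{itemize}
\item[(\emph i)] If constant formulas can divide the orders in $\CC$ into convex cells, with arbitrarily many cells in succession, then programs can simulate counter machines (Sections~\ref{s:cm} and~\ref{s:runs}).
\item[(\emph{ii})] If they cannot, then each stage of the classical condensation by finite sums and shuffles is definable. It follows that only finitely many intervals of any given nesting depth occur (Sections~\ref{s:shuffles} and~\ref{s:cond}).
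\item[(\emph{iii})] In an MSO-definable class, a sufficiently deep shuffle can be modified to give infinitely many intervals of the same depth. So, under the assumption of (\emph{ii}), the depth is bounded and the class is finitary (Section~\ref{s:undec}).
\end{itemize}

\subsection{Counter machines}\label{s:cm}

A \emph{two-counter machine} $M$ has an initial state $q_0$ and halting states $q_{\rm acc}$ and $q_{\rm rej}$. For each other state $q$ and each outcome of the two zero tests, it has one instruction $\tau$. This specifies the next state $q'$ and the increments $d_1,d_2\in\{-1,0,1\}$, and never decrements a zero counter. Both counters start at zero. The sets of accepting and of rejecting machines are recursively enumerable and effectively inseparable \citep{Minsky67,Rogers67}. In particular, no decidable set separates them.

To move between successive points, we use a variant of the nw-next trick of \citet{BKMRSZ17}:
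\[
\Up\alpha=\iv\B\alpha\land[\B]\iv\Bb^=\alpha,\qquad
\Rt\alpha=\iv\Eb\alpha\land[\Eb]\iv\E^=\alpha .
\]
Write $x^+$ for the immediate successor of $x$. The definitions give:
\begin{itemize}
\item[(n1)] If $\alpha$ holds at $\iv{x,y}$, then $\Up\alpha$ holds at $\iv{x,y^+}$ and $\Rt\alpha$ holds at $\iv{x^+,y}$, whenever these intervals exist.
\item[(n2)] If no two $\alpha$-intervals have the same left endpoint, then $\Up\alpha$ holds only at the intervals given by (n1). The same is true for right endpoints and $\Rt\alpha$.
\end{itemize}

We take a variable for each state and instruction, a variable $\start$, and variables $k_j,m_j$ for $j=0,1,2$. Counter $0$ is a dummy with $d_0=0$. For an instruction $\tau$ and $j=1,2$, let $\mathsf{test}^\tau_j$ be $\iv\Bb^=(k_0\land k_j)$ if $\tau$ requires counter $j$ to be zero, and $\iv\Bb^=(k_0\land\iv\Bb k_j)$ otherwise. The formula $\mathsf{last}=\iv\E^=(\pt\land[\Bb]\iv\B\iv\B\top)$ says that the right endpoint has no immediate successor. Let $\Pi_M$ consist of the following rules, for all instructions $\tau$ and all $i,j\le2$:
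\begin{align}
&\start\to q_0,\qquad \start\to k_j,\label{r:start}\\
&q\land\mathsf{test}^\tau_1\land\mathsf{test}^\tau_2\to\tau,\label{r:test}\\
&\iv\B\tau\land\Up^{2+d_j}k_j\to m_j,\label{r:up}\\
&\Rt m_j\to k_j,\qquad \pt\land\iv\Eb\Up\tau\to q',\label{r:next}\\
&\mathsf{last}\land\Up^ik_j\to\bot,\label{r:room}\\
&q_{\rm rej}\to\bot.\label{r:rej}
\end{align}

\begin{claim}\label{c:cm}
Let $c$ be a point of any linear order.
\begin{itemize}
\item[\rm(\emph i)] If $M$ rejects, no valuation satisfies $\Pi_M$ and makes $\start$ true at $\iv{c,c}$.
\item[\rm(\emph{ii})] If $M$ accepts in $n$ steps and $c$ has $3n+3$ iterated immediate successors, then some valuation does.
\end{itemize}
\end{claim}

\begin{proof}
Denote $c,c^+,c^{++},\dots$ by $0,1,2,\dots$, as far as they exist. Suppose $M$ halts in $n$ steps. Let $v_j(t)$ be the value of counter $j$ at time $t$, and put $y_j(t)=2t+v_j(t)$. The \emph{intended facts} are:
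\begin{itemize}
\item for $t\le n$, the state at time $t$ holds at $\iv{t,t}$, and $k_j$ holds at $\iv{t,y_j(t)}$;
\item for $t<n$, the instruction used at time $t$ holds at $\iv{t,t}$, and $m_j$ holds at $\iv{t,y_j(t+1)}$.
\end{itemize}

(\emph i) Suppose there is such a valuation. By \eqref{r:start}, the facts of the first kind hold for $t=0$. If they hold for $t<n$, then \eqref{r:room} and (n1) show that the three points after $y_j(t)$ exist. Rules \eqref{r:test} and \eqref{r:up} give the facts of the second kind for $t$, and \eqref{r:next} gives those of the first kind for $t+1$. At $t=n$ this contradicts \eqref{r:rej}.

(\emph{ii}) Make true just the intended facts, and $\start$ at $\iv{0,0}$. No variable holds at two intervals with the same left endpoint. As $y_j$ is strictly increasing, no two $m_j$-intervals have the same right endpoint. So \eqref{r:start}--\eqref{r:next} hold by (n2). Rule \eqref{r:room} holds because $y_j(t)\le3n$, and \eqref{r:rej} holds because $M$ accepts.
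\end{proof}

\subsection{Definable runs}\label{s:runs}

A \emph{marking} is a finite, possibly empty, list $P_1,\dots,P_k$ of constant formulas. A point has \emph{mark} $i$ if $P_i$ is the first formula in the list that it satisfies, and mark $0$ if there is none. The \emph{cells} of an order are the maximal convex sets of points with the same non-zero mark, together with the singletons of points with mark $0$. They form a linear order. A \emph{run} is a sequence of cells, each the immediate successor of the previous one. A class \emph{has long runs} if, for some fixed marking, its members contain runs of every finite length.

With the empty marking, the cells are the points. So the class of finite orders has long runs, as does any class with an infinite discrete member. For the order $H$ of the introduction, give mark 1 to the points with an immediate successor and mark 2 to the others. Then $[0,1),\{1\},[2,3),\{3\},\dots$ is a run.

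\begin{theorem}\label{t:runs}
If $\CC$ has long runs, then $\CC$-satisfiability of \HSb-formulas is undecidable. More precisely, from $M$ one can compute a formula that is $\CC$-satisfiable if $M$ accepts, and not $\CC$-satisfiable if $M$ rejects.
\end{theorem}

\begin{proof}
We run $\Pi_M$ on the cells, using a version of the chessboard trick \citep{Spaan93,RZ01}. Each basic relation $\R$ moves one endpoint. Let $\R^c$ consist of the $\R$-steps in which that endpoint changes its cell. Let $r_i$ say that this endpoint has mark $i$, and put $s_0=\top$ and $s_i=\neg r_i$ for $i>0$. Then
\[
\iv{\R^c}\alpha=\bigvee_{i\le k}\bigl(r_i\land\iv\R(s_i\land\iv\R^=\alpha)\bigr),\qquad
[\R^c]\alpha=\bigwedge_{i\le k}\bigl(\neg r_i\lor[\R](\neg s_i\lor[\R]^=\alpha)\bigr)
\]
are the diamond and box for $\R^c$, and both are positive. Replacing endpoints by their cells is a p-morphism from the intervals of $T$, with the relations $\R^c$, onto the frame of the order of cells.

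Let $\Pi^c_M$ be obtained from $\Pi_M$ by replacing each $\R$ with $\R^c$ and then adding
\begin{equation}\label{r:seed}
\Sup\bigl([\B^c]\bot\land\Sub(\pt\land\iv\Bb^=\init)\bigr)\to\start .
\end{equation}
If $\init$ holds at $\iv{a,b}$, the body of \eqref{r:seed} holds at all intervals inside the cell $c$ of $a$. If $\init$ holds nowhere else, the body holds only at those intervals.

By Lemma~\ref{l:quot}, a solution of $\Pi_M^c$ therefore gives a valuation on the order of cells that satisfies $\Pi_M$ and makes $\start$ true at $\iv{c,c}$. By Claim~\ref{c:cm}(\emph i), this is impossible if $M$ rejects. If $M$ accepts, choose $T\in\CC$ and a cell $c$ that begins a sufficiently long run. Pull back the valuation of Claim~\ref{c:cm}(\emph{ii}), and make $\init$ true at one interval inside $c$. This is a solution of $\Pi^c_M$.
\end{proof}

\subsection{Sums and shuffles}\label{s:shuffles}

Let $S$ be a finite non-empty set of countable orders, taken up to isomorphism. The \emph{shuffle} $\eta(S)$ is the sum $\sum_{d\in\Q}L_d$ in which each $L_d$ belongs to $S$ and each member of $S$ occurs at a dense set of indices. It is unique up to isomorphism. We call the summands its \emph{children}. Any initial or final segment of $\eta(S)$ contains a convex copy of $\eta(S)$, and so does any convex subset that meets two children.

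Let $\RR$ be the closure of the one-point order under finite sums and shuffles. \citet{Ros69} proved that $\RR$ consists exactly of the countable categorical orders. We also use two standard consequences of Ehrenfeucht--Fra\"iss\'e games \citep[see][]{Ros82}. First, sums respect $\equiv$. Second, a sum over a dense order without endpoints is elementarily equivalent to $\eta(S)$ if each summand is elementarily equivalent to a member of $S$ and each member is represented densely. For example, the Cantor set is elementarily equivalent to $\mathbf 1+\eta(\mathbf 1,\mathbf 2)+\mathbf 1$, where $\mathbf n$ is the $n$-point order.

The \emph{rank} of $L\in\RR$ is the least nesting depth of $\eta$ in a term for $L$. A shuffle is \emph{proper} if its children have smaller rank than the shuffle itself. For $x\le y$ in $L$, write $x\approx_ry$ and $y\approx_rx$ if $[x,y]$ has rank at most $r$. We prove the facts about ranks that we need; for related normal forms, see \citet{Barham15}.

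\begin{lemma}\label{l:rank}
\begin{itemize}
\item[\rm(\emph i)] A convex subset of $L\in\RR$ belongs to $\RR$, and its rank is at most that of $L$. The rank of a finite sum is the largest rank of a summand. Hence $\approx_r$ is an equivalence relation with convex classes.
\item[\rm(\emph{ii})] In a proper shuffle of rank $r+1$, the $\approx_r$-classes are the children, and some child has rank $r$.
\item[\rm(\emph{iii})] An order of rank $r\ge1$ has a convex subset that is a proper shuffle of rank $r$.
\item[\rm(\emph{iv})] If a proper shuffle $Z$ is a convex subset of a shuffle $V$ of the same rank, then $V\cong Z$.
\end{itemize}
\end{lemma}

\begin{proof}
A convex subset of $\eta(S)$ either lies in a child or has the form $I+\eta(S)+J$, where $I$ and $J$ are possibly empty segments of children. So (\emph i) follows by induction on terms. For (\emph{ii}), an interval meeting two children contains a copy of the shuffle, and children of rank below $r$ would give a shuffle of rank at most $r$. For (\emph{iii}), write the order as a finite sum of points and of shuffles whose children have rank below $r$. Some summand has rank $r$, and it is proper.

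For (\emph{iv}), we first show that a shuffle $X$ that is a convex subset of a proper shuffle $Y$ of the same rank is isomorphic to $Y$. Indeed, $X$ does not lie in a child of $Y$, so $X\cong I+Y+J$ as above. If $I$ or $J$ were non-empty, it would contain a copy of $X$, which its rank forbids.

Now decompose $V$ as in (\emph{iii}). Its first summand contains a copy of $V$, so it is a proper shuffle of the same rank. By the previous paragraph it is isomorphic to $V$. Thus $V$ is itself a proper shuffle, and the previous paragraph gives $Z\cong V$.
\end{proof}

The next lemma says that two kinds of children suffice to witness the rank of a shuffle.

\begin{lemma}\label{l:thin}
Let $\eta(S)$ be a proper shuffle of rank $r+1\ge2$, and let $z\in S$ have rank $r$. There is $s\in S$ such that $\eta(S')$ has rank $r+1$ whenever $\{z,s\}\subseteq S'\subseteq S$.
\end{lemma}

\begin{proof}
Let $Z=\eta(R)$ be a proper shuffle of rank $r$ that is convex in $z$. Suppose that each $s\in S$ belongs to some $S_s\subseteq S$ such that $z\in S_s$ and $\eta(S_s)$ has rank $r$. Then $\eta(S_s)\cong Z$ by Lemma~\ref{l:rank}(\emph{iv}). Cutting this shuffle at a child $s$ gives $Z\cong Z+s+Z$.

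No $\approx_{r-1}$-class of $Z+s+Z$ meets both $s$ and an outer summand, since an interval that does so contains a copy of $Z$. So $s$ is a convex union of children of $Z$. In particular, it is a sum of members of $R$ in which all members of $R$ occur between any two summands. For $s=z$ there is more than one summand, since $z$ has rank $r$.

Decompose all children of $\eta(S)$ in this way. A copy of $z$ lies between any two children. So $\eta(S)$ is a countable sum of members of $R$, with no first or last summand, in which all members of $R$ occur between any two summands. Hence $\eta(S)\cong Z$, contrary to their ranks.
\end{proof}

\subsection{Defining the condensation}\label{s:cond}

We now alternately collapse finite chains and shuffles. This process goes back to \citet{LL66} and \citet{Ros69}. The point to be checked is that constant formulas can define its stages, although they have no operator for concatenating intervals.

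\begin{lemma}\label{l:cond}
Let $\KK$ be a class of countable orders without long runs. For each $h\ge0$, the members of $\KK$ can be partitioned into convex \emph{$h$-blocks}, coloured from a finite set $\Gamma_h$, so that:
\begin{itemize}
\item[\rm(a)] one constant formula $\same_h$ defines, throughout $\KK$, the intervals that lie in an $h$-block, and the points of each colour are likewise definable;
\item[\rm(b)] all $h$-blocks of one colour are isomorphic to one member of $\RR$, of rank at most $h/2$;
\item[\rm(c)] for odd $h$, no two $h$-blocks are adjacent; for even $h>0$, adjacent $h$-blocks have different colours;
\item[\rm(d)] for odd $h$, an order with several $h$-blocks has an $(h+1)$-block containing several $h$-blocks;
\item[\rm(e)] every convex subset that belongs to $\RR$ and has rank at most $r$ lies in one $(2r+1)$-block.
\end{itemize}
\end{lemma}

\begin{proof}
The $0$-blocks are the points, and they all have the same colour.

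\smallskip
\emph{From even $h$ to $h+1$.} Use the empty marking if $h=0$, and mark the points by their colours otherwise. By (c), any $n$ successive $h$-blocks lie in $n$ successive cells. So there is a bound $N$, common to all of $\KK$, on the length of a chain of successive $h$-blocks. The $(h+1)$-blocks are the unions of the maximal such chains, each coloured by its sequence of colours. This gives (b) and (c).

For a sequence $w=\gamma_1\dots\gamma_n$ of colours, let $\psi_w$ be the conjunction of the following conditions:
\begin{itemize}
\item the interval meets exactly $n$ cells, that is, it satisfies $\ell_n=\iv{\B^c}^{n-1}\top\land\neg\iv{\B^c}^n\top$;
\item for each $i\le n$, some initial subinterval satisfies $\ell_i$ and ends in a point of colour $\gamma_i$;
\item every subinterval satisfying $\ell_1$ satisfies $\same_h$.
\end{itemize}
This is a constant formula. By (c), it holds iff the interval meets exactly $n$ $h$-blocks and their colours spell $w$. So $\same_{h+1}$ is the disjunction of the $\psi_w$ with $|w|\le N$. The new colour of a point is the longest $w$ such that the point belongs to a $\psi_w$-interval. This gives (a).

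\smallskip
\emph{From odd $h$ to $h+1$.} By (c), there is an $h$-block between any two others. For $S\subseteq\Gamma_h$, call an interval \emph{$S$-uniform} if it satisfies $\neg\same_h$ and each subinterval satisfying $\neg\same_h$ has $S$ as its set of colours. Call a point \emph{$S$-interior} if it both ends an $S$-uniform interval and begins one. These notions are definable by constant formulas and depend only on the $h$-blocks of the points concerned. A point is $S$-interior for at most one $S$.

Let $\same_{h+1}$ hold if $\same_h$ does, or if the interval is $S$-uniform with $S$-interior endpoints for some $S$. This property passes to subintervals. It is also transitive, since $\iv{x,z}$ is $S$-uniform whenever $\iv{x,y}$ and $\iv{y,z}$ are. So it defines a partition into convex sets.

A new block consisting of $S$-interior points has no first or last $h$-block, and each colour from $S$ is dense in it. As it is countable, it is the shuffle of the corresponding orders. Give it a fresh colour, depending only on $S$. The other blocks keep their colours. This gives (a) and (b).

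Two unchanged blocks are still not adjacent. If two new blocks with the same $S$ were adjacent, an interval from one to the other would be $S$-uniform, and they would coincide. This proves (c). For (d), take an interval satisfying $\neg\same_h$ with as few colours as possible. It is uniform, so the $h$-blocks strictly between its end blocks are merged.

\smallskip
We prove (e) by induction on $r$. A finite convex set lies in one $1$-block. A set of rank at most $r+1$ is a finite sum of points and of shuffles $U$ whose children have rank at most $r$. Put $h=2r+1$. It suffices to show that each such $U$ lies in one $(h+1)$-block, since the next step merges finitely many successive blocks.

Each child of $U$ lies in one $h$-block. Automorphisms of $U$ extend by the identity to the whole order, and so, by (a), they preserve the partition and its colours. Suppose an $h$-block meets two children. An automorphism moves any two given points of $U$ between these children, so $U$ lies in that block. Otherwise, each child is an $h$-block. Isomorphic children are then related by an automorphism and have the same colour. So all points of $U$ are $S$-interior, where $S$ is the set of colours in $U$, and they lie in one $(h+1)$-block.
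\end{proof}

\begin{corollary}\label{c:cond}
Let $\KK$ be as in Lemma~\ref{l:cond}, and let $r\ge0$.
\begin{itemize}
\item[\rm(\emph i)] Only finitely many orders in $\RR$ of rank at most $r$ occur as closed intervals $[x,y]$ in members of $\KK$.
\item[\rm(\emph{ii})] If no member of $\KK$ has a convex subset in $\RR$ of rank above $r$, then each member is a single $(2r+1)$-block, and $\KK$ is finitary.
\end{itemize}
\end{corollary}

\begin{proof}
(\emph i) Such an interval lies in a $(2r+1)$-block. There are finitely many of these blocks up to isomorphism, and each has finitely many orbits of pairs.
(\emph{ii}) By (b) and (e), each $(2r+2)$-block lies in one $(2r+1)$-block. Now apply (d) and (b).
\end{proof}

\subsection{Undecidability}\label{s:undec}

Call a class $\CC$ \emph{recognisable} if it is a union of classes of an equivalence relation $\simeq$ on order types such that $\simeq$ has finitely many classes and
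\[
L_i\simeq L'_i\text{ for all }i\in I\qquad\text{implies}\qquad\sum_{i\in I}L_i\simeq\sum_{i\in I}L'_i,
\]
for every linear order $I$. A class defined by an MSO sentence of quantifier depth $n$ is recognisable: by the composition method \citep{Shelah75}, we can take for $\simeq$ agreement on all MSO sentences of depth $n$. Its countable members also form a recognisable class, as we may refine $\simeq$ by countability. For the algebraic theory in the countable case, see \citet{CCP18}.

\begin{theorem}\label{t:rec}
Every recognisable class is finitary or has long runs.
\end{theorem}

\begin{proof}
Suppose $\CC$ is recognisable and has no long runs. Let $\KK$ be the class of countable elementary suborders of its members. For a fixed marking, the existence of a run of length $n$ is a first-order property, so $\KK$ has no long runs either. Also, $\CC$ is finitary if $\KK$ is.

Suppose $\KK$ is not finitary. By Corollary~\ref{c:cond}(\emph{ii}) and Lemma~\ref{l:rank}, for infinitely many $r\ge1$ some member of $\KK$ has a convex subset that is a proper shuffle $\eta(S_r)$ of rank $r+1$. Choose $z_r\in S_r$ of rank $r$.

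For $L\in\RR$, let $\mathit{tp}(L)$ be the set of $\simeq$-classes that contain an order elementarily equivalent to $L$. This function takes a finite number $k$ of values. Fix $r$ such that $\mathit{tp}(z_{r'})=\mathit{tp}(z_r)$ for at least $k+3$ indices $r'<r$. By Lemma~\ref{l:thin}, there is $S'\subseteq S_r$ such that
\begin{itemize}
\item $z_r\in S'$ and $|S'|\le k+2$;
\item $\mathit{tp}$ takes the same values on $S'$ as on $S_r$;
\item $U=\eta(S')$ has rank $r+1$.
\end{itemize}
The orders $z_{r'}$ have different ranks, so one of them is not in $S'$. Call it $v$. Thus $v\notin S'$, the rank of $v$ is below $r$, and $\mathit{tp}(v)=\mathit{tp}(z_r)$.

Take $T\in\CC$ and a countable elementary suborder $T_0$ in which $\eta(S_r)$ is convex. Choose $x<y$ in different children of this shuffle. In $T_0$, the interval $[x,y]$ is $L_0=I+\eta(S_r)+J$, with $I$ and $J$ of rank at most $r$. For $m\ge1$, put
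\[
W_m=I+U+\underbrace{(v+U)+\dots+(v+U)}_{m\text{ times}}+J .
\]

\begin{claim}\label{c:W}
Each $W_m$ is a closed interval in a member of $\KK$.
\end{claim}

\begin{proof}
The $\approx_r$-classes of $L_0$ are $I$, $J$ and the children of $\eta(S_r)$. The relation $\approx_r$ is invariant under automorphisms of $L_0$, and so is the union of the children isomorphic to any given $s\in S_r$. Hence all of these are first-order definable in $L_0$.

The interval $[x,y]$ of $T$ is elementarily equivalent to $L_0$. So the same formulas divide it into convex classes, of which the first is $\equiv I$ and the last is $\equiv J$. The others form a dense order without endpoints. Each of them is elementarily equivalent to a member of $S_r$, and each member is represented densely.

Choose $m$ of these inner classes that are $\equiv z_r$, and replace each by a $\simeq$-equivalent order that is $\equiv v$. Also replace each inner class that is $\equiv s$, for $s\in S_r\setminus S'$, by a $\simeq$-equivalent order that is elementarily equivalent to a member of $S'$. The conditions on $\mathit{tp}$ make both replacements possible. The resulting order $T'$ satisfies $T'\simeq T$, so $T'\in\CC$. Its interval $[x,y]$ is elementarily equivalent to $W_m$. As $W_m$ is categorical, $[x,y]\cong W_m$ in any countable elementary suborder of $T'$ containing $x$ and $y$.
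\end{proof}

Each $W_m$ has rank $r+1$. Consider its partition into $I$, $J$, the $m$ copies of $v$, and the children of the copies of $U$. Each piece has rank at most $r$, and a copy of $U$ lies between any two pieces. So the pieces are the $\approx_r$-classes. As $v\notin S'$, exactly $m$ inner classes are isomorphic to $v$. Hence the $W_m$ are pairwise non-isomorphic, and Claim~\ref{c:W} contradicts Corollary~\ref{c:cond}(\emph i).
\end{proof}

Theorems~\ref{t:p}, \ref{t:runs} and~\ref{t:rec} prove Theorem~\ref{t:main}, and in fact prove it for all non-empty recognisable classes. In the first-order case we can say more.

\begin{theorem}\label{t:fo}
Given a first-order sentence, it is decidable whether the class $\CC$ of linear orders satisfying it is finitary. If it is not, then $\CC$-satisfiability of \HSb-formulas is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
We carry out the construction of Lemma~\ref{l:cond} on the countable members of $\CC$, using decidability of the MSO theory of countable linear orders \citep{Rabin69}. At an even stage, compactness shows that the current marking has runs of every length iff some countable member has an infinite run. This can be tested. If so, $\CC$ has long runs and is not finitary, by Theorems~\ref{t:p} and~\ref{t:runs}. If not, we find the bound $N$ by search and continue. At an odd stage, we test whether every countable member is a single block. If so, $\CC$ is finitary.

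The proofs above use the absence of long runs only for the markings that occur in this construction. So, if the first test never succeeds, the proof of Theorem~\ref{t:rec} bounds the ranks of convex subsets. By Corollary~\ref{c:cond}(\emph{ii}), the second test then succeeds at some stage.

By the standard translation into first-order logic, $\CC$-satisfiability is in $\Pi^0_1$. If $\CC$ is not finitary, consider the set of machines whose formula from Theorem~\ref{t:runs} is unsatisfiable. It is recursively enumerable and separates two effectively inseparable enumerable sets. So it is creative, and hence $\Sigma^0_1$-complete \citep{Rogers67}.
\end{proof}

\section{Limits of the dichotomy}\label{s:limits}

\begin{theorem}\label{t:limits}
\begin{itemize}
\item[\rm(\emph i)] There is a countable order that is not categorical and over which \HSb-satisfiability is decidable.
\item[\rm(\emph{ii})] Every Turing degree contains the $\CC$-satisfiability problem for \HSb, for some class $\CC\subseteq\RR$. For some such class, the problem is decidable but not in P.
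\end{itemize}
\end{theorem}

The reason is that a fixed program can extract only a bounded amount of information from a summand of a dense sum, unless that summand contains an endpoint of the initial interval.

Fix a program $\Pi$. By naming subformulas, we may assume that modal operators are applied only to variables. We replace each head $\bot$ by a variable $\fail$, and require solutions to make $\fail$ false everywhere. Given a valuation, the \emph{profile} of a set of intervals contains the symbol $\exists q$ if the variable $q$ holds somewhere in the set, and the symbol $\forall q$ if $q$ holds throughout it.

In a sum $\sum_{d\in\Q}L_d$, call an interval \emph{short} if it lies in one summand, and \emph{long} otherwise. For a point $x$, let $\inn(x)$ be the pair of profiles of the short intervals that begin at $x$ and of those that end at $x$. Define $\out(x)$ in the same way from the long intervals. Such pairs form a finite lattice $\Sigma$ under componentwise inclusion. Truth of a rule body at a short interval $\iv{x,y}$ is a monotone function of $\out(x)$, $\out(y)$ and the valuation inside its summand.

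For an order $L$ and a monotone map $e\colon\Sigma\to\Sigma$, we can thus evaluate rule bodies in $L$ alone, with $e(\inn(x))$ in place of $\out(x)$. This evaluation is still monotone in the valuation. Let $\nu_{L,e}$ be the least valuation closed under the rules in this sense. The \emph{$\Pi$-behaviour} of $L$ is the map that sends each $e$ to the set $\{\inn(x)\mid x\in L\}$ computed under $\nu_{L,e}$. There are finitely many $\Pi$-behaviours.

A \emph{mixture} of orders $X$ and $Y$ is a sum over $\Q$ of copies of $X$ and $Y$ in which each of $XX$, $XY$, $YX$ and $YY$ occurs as a subsequence.

\begin{lemma}\label{l:mix}
If $X$ and $Y$ have the same $\Pi$-behaviour and $\Pi$ is satisfiable in one mixture of $X$ and $Y$, then it is satisfiable in all of them.
\end{lemma}

\begin{proof}
Let $\nu$ be a solution at $\iv{a,b}$ in a mixture $T$, and let $T'$ be another mixture. After reindexing, the one or two summands containing $a$ and $b$ occur at the same indices in $T'$. We identify their copies and call them \emph{fixed}. The remaining indices form two or three open \emph{segments} of $\Q$. For each segment $\sigma$, define a monotone map
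\[
e_\sigma(s)=\bigcap\{\out(x)\mid x\in T\text{ lies over }\sigma\text{ and }s\subseteq\inn(x)\},
\]
where the empty intersection is the top of $\Sigma$. On the short intervals of $T'$, let $\nu'$ agree with $\nu$ in the fixed summands, and with $\nu_{L,e_\sigma}$ in each summand $L$ over $\sigma$. We write $\inn'$ and $\out'$ for the values under $\nu'$.

For $x'\in T'$ and $x\in T$, put $x'\lhd x$ if they are the same point of a fixed summand, or if they lie over the same segment and $\inn'(x')\subseteq\inn(x)$. Extend $\lhd$ to long intervals endpointwise. Say that two sets \emph{match} if each element of either set is $\lhd$-related to some element of the other.

Any summand of $T'$ matches any summand $L$ of $T$ over the same segment $\sigma$. Indeed, $e_\sigma(\inn(x))\subseteq\out(x)$ for $x\in L$, so the restriction of $\nu$ to $L$ contains $\nu_{L,e_\sigma}$. Moreover, the two least valuations give the same set of values of $\inn$, as the behaviours agree.

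This has two consequences.
\begin{itemize}
\item[(m1)] If $x'\lhd x$, the sets of long intervals beginning at $x'$ and at $x$ match, and so do the sets of long intervals ending there.
\item[(m2)] If long intervals satisfy $\iv{x',y'}\lhd\iv{x,y}$, then their sets of long $\R$-successors match, for each basic $\R$.
\end{itemize}
In each case, the varying endpoint ranges over the same points of the fixed summands on both sides, and its range meets the same segments. Since segments are dense and have no endpoints, the range includes a whole summand over each segment that it meets. This proves (m1) and (m2).

Now make a variable true under $\nu'$ at a long interval $u'$ iff it is true under $\nu$ at every long $u$ with $u'\lhd u$. If two sets of long intervals match, the profile of the one in $T'$ is then contained in the profile of the one in $T$.

Suppose a rule body holds at a long interval $u'$. Then it holds at every long $u$ with $u'\lhd u$: use (m2) for the long successors, and the inclusion of $\inn'$ in $\inn$ for the short ones. So the head holds at all these $u$, and hence at $u'$. Next, (m1) gives $\out'(x')\subseteq\out(x)$ whenever $x'\lhd x$. Thus $\out'(x')\subseteq e_\sigma(\inn'(x'))$ over a segment $\sigma$, and $\out'(x)\subseteq\out(x)$ in the fixed summands. So the rules also hold at the short intervals.

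Finally, $\init$ holds at $\iv{a,b}$, whose endpoints are related only to themselves. Every point and every long interval of $T'$ is related to one of $T$, so $\fail$ holds nowhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limits}]
The first-order theory of $L\in\RR$ is decidable uniformly in a term for $L$ \citep{LL66}. Each finite stage in the construction of a least valuation on $L$ is effectively first-order definable, with the endpoints of the initial interval as parameters where needed. As $L$ has finitely many orbits of quadruples, the stages stabilise, and we can detect when they do. So, from a term for $L$, we can compute its $\Pi$-behaviour and decide whether $\Pi$ is satisfiable in it.

Enumerate all programs as $\Pi_1,\Pi_2,\dots$. We compute non-isomorphic proper shuffles $U_k,V_k$ of rank $k$, each with one kind of child. Start with $U_1=\eta(\mathbf 1)$ and $V_1=\eta(\mathbf 2)$. Let $W_{k,m}$ be the sum of $m$ copies of $U_k+V_k$. These orders are pairwise non-isomorphic, since the isomorphism type of their $\approx_{k-1}$-classes changes exactly $2m-1$ times. Choose two of them, $X_k$ and $Y_k$, with the same $\Pi_k$-behaviour, and put
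\[
U_{k+1}=\eta(X_k),\qquad V_{k+1}=\eta(Y_k).
\]
If either shuffle had rank $k$, it would be isomorphic to both $U_k$ and $V_k$ by Lemma~\ref{l:rank}(\emph{iv}). So both are proper of rank $k+1$, and they are non-isomorphic by Lemma~\ref{l:rank}(\emph{ii}).

Put $T_j=W_{j,2}$. For $j>k$, this is a mixture of $X_k$ and $Y_k$. By Lemma~\ref{l:mix},
\begin{equation}\label{e:stable}
\Pi_k\text{ is satisfiable in }T_j\quad\text{iff}\quad\Pi_k\text{ is satisfiable in }T_{k+1}\qquad(j>k).
\end{equation}

(\emph i) Embed each $X_k$ in $X_{k+1}$ as a child of a copy of $U_{k+1}$, and let $T$ be the union of this chain. For every $k$, the order $T$ is a mixture of $X_k$ and $Y_k$. So $\Pi_k$ is satisfiable in $T$ iff it is satisfiable in $T_{k+1}$, which is decidable. As $T$ has closed intervals of every rank, it is not categorical.

(\emph{ii}) For an infinite set $Z$ of positive integers, let $\CC_Z=\{T_j\mid j\in Z\}$. By \eqref{e:stable}, $\CC_Z$-satisfiability is decidable relative to $Z$. In particular, it is decidable for the class of all $T_j$, which therefore has no long runs. So Lemma~\ref{l:cond} applies to that class. Its formulas are computable, since each bound $N$ can be found by testing whether the formulas $\ell_n$ are satisfiable.

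By (b) and (e), $T_i$ is a single $(2j+1)$-block iff $i\le j$. So the program
\[
\neg\same_{2j+1}\to\bot,\qquad \init\land\same_{2j-1}\to\bot
\]
is satisfiable in $T_i$ iff $i=j$. This reduces $Z$ to $\CC_Z$-satisfiability, so the two have the same Turing degree. The reduction does not depend on $Z$. Composing it with all clocked polynomial-time algorithms gives a uniformly decidable family of sets. By diagonalisation, some infinite decidable $Z$ is outside this family, and then $\CC_Z$-satisfiability is decidable but not in P.
\end{proof}

\section{Conclusions and open problems}

Over MSO-definable classes of linear orders, \HSb{} with the irreflexive semantics is either P-complete or undecidable, and it is P-complete exactly when the class is finitary. In this range, the method of finitely many zones thus covers every decidable case. Beyond it, Theorem~\ref{t:limits} gives decidable classes that are not finitary, but its algorithms come with no polynomial bound.

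\begin{question}
Is there a non-finitary class of linear orders over which \HSb-satisfiability is in P under the irreflexive semantics?
\end{question}

Our lower bounds use only the four relations $\B,\Bb,\E,\Eb$. They do, however, rely on conjunctions in the bodies of clauses and on punctual intervals.

\begin{question}
Does the same dividing line hold for the core fragment of \HSb, or when punctual intervals are excluded?
\end{question}

\end{document}
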